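# Last exit times for refitted adaptive estimators: sharp thresholds and a new limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the last exit time $N_\varepsilon$ of a sample splitting estimator of Klaassen's type has the Brownian limit law of a sample mean. The design is uniform on $[0,1]^k$, and the influence function is refitted at least at every power of two $m$. Almost surely, the fitting errors have negligible bias, eventually stay in a ball of $W_2^q$, and have $L^2$ norm at most $\delta_m\to0$ between times $m$ and $2m$. For $q\le k/2$ we find exactly when these assumptions guarantee the Brownian law. With a new fit at each observation, the condition is $\delta_m^2\log m\to0$ for $q>k/4$, and it jumps to $m\delta_m^2\to0$ for $q\le k/4$. If moreover $q<k/4$ and $\delta_m=m^{-\beta}$ with $0<\beta<1/2$, the worst order of $N_\varepsilon$ is $\varepsilon^{-1/\max(\beta,2q/k)}$. For bounded classes of centered errors and fixed or consecutive folds, a local pregaussian condition is the exact substitute for the Donsker hypothesis. Finally, in a Gaussian randomized trial with Lipschitz baseline, an efficient estimator based on a histogram with $n/\log n$ bins has an explicit non-Brownian limit law, which depends on the nuisance parameter.

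**AMS Classification:** Primary 62G20; Secondary 60F15, 62L12.

**Keywords:** Last exit time, Adaptive estimation, Sample splitting, Sobolev class, Pregaussian class.

## 1 Introduction

An estimator which is recomputed as data arrive can be judged by the last time $N_\varepsilon$ at which it misses its target by more than $\varepsilon$. For a sample mean with variance $\sigma^2$, the variable $\varepsilon^2N_\varepsilon$ converges in law to $\sigma^2\sup_{s\le1}W^2(s)$, where $W$ is a Brownian motion. This goes back to [Müller, 1968]. It was extended to M-estimators by [Stute, 1983], to wide classes of estimators by [Hjort and Fenstad, 1992], and to Hadamard differentiable functionals by [Grønneberg and Hjort, 2011].

The adaptive estimators of [Schick, 1986] and [Klaassen, 1987], now called cross-fitted [Chernozhukov *et al.*, 2018], average over one part of the sample an influence function fitted on another part. Their last exit times are considered in [Atlagh *et al.*], under two main hypotheses. The influence functions lie in a ball of $W_2^q$ with $q>k/2$, hence in a Donsker class, and they are fitted with $L^2$ error $o(n^{-1/4})$. The limit is written there with a supremum over the parameters. For strongly consistent fits only the true influence function remains (Corollary 2 below), and we examine the result in this form.

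At a fixed sample size, sample splitting makes both hypotheses unnecessary. We determine how far they can be relaxed for last exit times. Suppose that the fit is renewed at each observation, and that the bounds on its error and bias hold almost surely. If the rate $o(n^{-1/4})$ is kept, then $q>k/2$ can be lowered to $q>k/4$ and no further. At $q=k/4$ the limiting tail can be polynomial, and below $k/4$ the order $\varepsilon^{-2}$ itself can fail. If no rate is assumed, then $q>k/2$ is exactly the right condition for fixed or consecutive folds. These lower bounds concern the estimators rather than the model, since refitting only at powers of two restores the Brownian law. Doubling schedules are a known device in time-uniform estimation [Duchi and Haque, 2024]; our criterion says how much more often one may refit.

The closest later work is [Waudby-Smith *et al.*, 2024], which approximates cross-fitted estimators in order to build confidence sequences. Their widths exceed $n^{-1/2}$ by a logarithmic factor, whereas last exit times require control at the scale $n^{-1/2}$. We know of no earlier necessary conditions. Fourth moments and single logarithms are familiar for arrays with independent rows; see [Baum and Katz, 1965], [Hu and Weber, 1992] and [Qi, 1994]. Our examples show that refitting produces both effects on a single sample. The upper bounds use standard moment and chaining inequalities.

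Section 2 contains the criteria and the worst orders. Section 3 places the examples in an adaptive model and computes the limit law for a histogram fit.

## 2 Last exit time for refitted empirical means

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measure $P_n$, and let $\|\cdot\|_p$ be the norm of $L^p(P)$. The real parameter $\theta$ has influence function $J$, with $PJ=0$ and $0<\sigma^2:=PJ^2<\infty$. We write $\psi$ for the standard normal upper tail, and $c,C$ for positive constants which may change from line to line. In this section $m$ is always a power of two.

Fix refitting times $1=\tau_1<\tau_2<\cdots$ which include all powers of two, and let $r_m$ be their number in $[m,2m)$. For each $l$ fix a partition of the positive integers into $K$ folds $I_{l,1},\dots,I_{l,K}$. From the $X_i$ with $i\le\tau_l$ and $i\notin I_{l,j}$, one computes a jointly measurable estimate of the function $\theta+J$. In Klaassen's construction it has the form $\tilde\theta+\hat J(\cdot,\tilde\theta)$. Call its error $f_{l,j}$. Evaluating each fit on its own fold and averaging gives, for $\tau_l\le n<\tau_{l+1}$,

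$$T_n-\theta=P_nJ+R_n,\qquad R_n:=\frac1n\sum_{j=1}^K\ \sum_{i\le n,\ i\in I_{l,j}}f_{l,j}(X_i).\tag{1}$$

Given a class $\mathcal F$ and positive numbers $\delta_m\to0$, the errors are *admissible* if, almost surely and for every $j$,

**(H1)** $f_{l,j}\in\mathcal F$ for all large $l$;

**(H2)** $\|f_{l,j}\|_2\le\delta_m$ for all large $l$, where $m\le\tau_l<2m$;

**(H3)** $\sqrt{\tau_l}\,Pf_{l,j}\to0$.

By Chebyshev's inequality, applied conditionally on each fit, admissible errors always give $\sqrt nR_n\to0$ in probability. Put $N_\varepsilon:=\sup\{n:|T_n-\theta|>\varepsilon\}$, with $\sup\emptyset=0$. The question is whether

$$\varepsilon^2N_\varepsilon\xrightarrow{d}\sigma^2\sup_{0\le s\le1}W^2(s)\qquad(\varepsilon\to0).\tag{2}$$

For the Sobolev classes, let $U$ and $A$ be independent functions of $X$, with $U$ uniform on $[0,1]^k$ and $A\in\{-1,1\}$. For real $q\ge0$ and a fixed $B>0$, set

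$$\mathcal F_q:=\{A\,h(U):\|h\|_{W_2^q}\le B\},$$

where $W_2^q$ consists of the restrictions to the cube of the usual Sobolev space on $\mathbb R^k$. The choice $X=U$, $A\equiv1$ corresponds to [Atlagh *et al.*]. A random $A$ is used in Section 3.

**Proposition 1** *Let $\mathcal F=\mathcal F_q$ with $0\le q\le k/2$. Whatever the folds, (2) holds for all admissible errors if and only if*

$$\text{(a)}\quad\Lambda_m:=\sqrt{r_m}\,\min\{\delta_m,(mr_m)^{-q/k}\}\to0\qquad\text{and}\qquad\text{(b)}\quad\delta_m^2\log r_m\to0.$$

*Otherwise (2) fails for some deterministic, centered, admissible errors which depend neither on the fold nor on $J$.*

Taking $r_m=m$ or $q=0$ gives the following cases.

**Corollary 1** *The law (2) holds for all admissible errors if and only if*

*(i) $\delta_m^2\log m\to0$, when $r_m=m$ and $k/4<q\le k/2$;*

*(ii) $m\delta_m^2\to0$, when $r_m=m$ and $0\le q\le k/4$;*

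*(iii) $r_m\delta_m^2\to0$, when $q=0$.*

In (ii) even the parametric rate is insufficient. By (iii), the rate $o(n^{-1/4})$ alone allows $O(\sqrt m)$ refits in $[m,2m)$, and no more.

We need two lemmas. Put $Z_n:=\sqrt n\sup_{i\ge n}|T_i-\theta|$. Since

$$\{N_\varepsilon\ge n\}=\{Z_n>\varepsilon\sqrt n\},\tag{3}$$

$Z_n\to Z$ in law if and only if $\varepsilon^2N_\varepsilon\to Z^2$ in law. We use the invariance principle of [Müller, 1968]: the process $(\sqrt nP_{\lceil nt\rceil}J)_{t\ge1}$ converges in law to $(\sigma W(t)/t)_{t\ge1}$ for the uniform norm on $[1,\infty)$. Call a remainder *negligible* if $\sqrt n\sup_{i\ge n}|R_i|\to0$ in probability.

**Lemma 1** *(i) If the remainder is negligible, then (2) holds.*

*(ii) Consider a sequence of intervals $[n_0,n_1]$ with $n_0\to\infty$ and $n_1/n_0\to1$. If the oscillation of $nR_n$ on $[n_0,n_1]$ exceeds $c\sqrt{n_0}$ with probability tending to one, then (2) fails.*

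**Proof** Part (i) follows from the invariance principle, time inversion and (3). In (ii), the oscillation of $nP_nJ$ is $o_P(\sqrt{n_0})$ by Kolmogorov's inequality. That of $n(T_n-\theta)$ is at most $2n_1Z_{n_0}/\sqrt{n_0}$. Hence $P(Z_{n_0}\ge c/3)\to1$, whereas the law of $\sup_{s\le1}|W(s)|$ charges every neighborhood of zero. ■

Two reductions apply to all upper bounds. First, by (H3) the means $Pf_{l,j}$ contribute $o(n^{-1/2})$ to $R_n$ almost surely. So we may center the errors, which at most doubles their norms. Second, a norm bound which holds almost surely for large $l$ may be assumed to hold surely. Indeed, replacing the offending errors by zero changes only finitely many $R_n$.

Let $\rho_m:=m^{-1/2}\max_{m\le n<2m}|nR_n|$. For $m\le n<2m$,

$$\sqrt n\sup_{i\ge n}|R_i|\le\sqrt2\,\sup_{s\in\{0,1,\dots\}}2^{-s/2}\rho_{2^sm}.\tag{4}$$

Bounding this supremum by a sum shows that the remainder is negligible whenever $E\rho_m\to0$.

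**Lemma 2** *Let $2\le p<\infty$ and $r=r_m$. Suppose that the errors used in $[m,2m)$ are centered, with $\|f\|_2\le\delta$ and $\|f\|_p\le B_p$. With constants depending only on $p$ and $K$,*

$$P(\rho_m>y)\le Crm^{1-p/2}B_p^py^{-p}+Cr\,e^{-cy^2/\delta^2},$$

$$E\rho_m\le C\big\{B_pr^{1/p}m^{1/p-1/2}+\delta\sqrt{\log2r}\big\}.$$

**Proof** For independent centered $\xi_i$, the Fuk–Nagaev inequality [Nagaev, 1979] states that

$$P\Big(\Big|\sum\xi_i\Big|\ge x\Big)\le C_px^{-p}\sum E|\xi_i|^p+2\exp\Big(-c_px^2\Big/\sum E\xi_i^2\Big).$$

By Etemadi's inequality it also holds, with other constants, for the maximum of the partial sums. Apply it conditionally on $f_{l,j}$ to the variables $f_{l,j}(X_i)$, $i\in I_{l,j}$, $i<2m$, with $x=y\sqrt m/K$. Summing over the $Kr$ fits gives the first bound. Truncating that bound at one and integrating gives the second. ■

For the examples, fix a smooth function $\chi$ supported inside the unit cube, with $\int\chi=0$, $|\chi|\le1$, and $|\chi|=1$ on a set of measure at least $1/2$. Let $\chi_Q$ be its copy, of the same height, on a subcube $Q$. For $D$ disjoint subcubes of volume $v$ and any signs,

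$$\Big\|\sum\pm\chi_Q\Big\|_2\le(Dv)^{1/2},\qquad\Big\|\sum\pm\chi_Q\Big\|_{W_2^q}\le C(Dv)^{1/2}v^{-q/k}.\tag{5}$$

For integer $q$ this follows by differentiation, and for other $q$ by Hölder's inequality on the Fourier side. Cubes of total volume at most $2^{-k}$ can always be placed disjointly in the unit cube: round their sides up to powers of $1/2$ and insert them in the dyadic grid by decreasing size.

**Proof of Proposition 1**

*Sufficiency.* For $q<k/2$, the Sobolev embedding bounds $\mathcal F_q$ in $L^p$, where $1/p=1/2-q/k$. For this $p$ we have $r^{1/p}m^{1/p-1/2}=\sqrt r(mr)^{-q/k}$. Apply Lemma 2 once with this $p$, and once with $p=2$ and $B_2=\delta_m$. The better of the two bounds is

$$E\rho_m\le C\big(\Lambda_m+\delta_m\sqrt{\log2r_m}\big),\tag{6}$$

which tends to zero. For $q=k/2$, take $p=6$; the first term in Lemma 2 is then $O(m^{-1/6})$.

*Necessity of (a).* Suppose that $\Lambda_m$ is bounded away from zero along a subsequence. Since $r_m\le m$, we have $\Lambda_m\le(mr_m)^{1/4-q/k}$. Hence $q\le k/4$, and $1/p:=1/2-q/k$ lies in $[1/4,1/2]$.

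For $m$ in the subsequence write $r=r_m$, and choose $\eta=\eta_m$ so that each value $2^{-s}$, $s\ge k+1$, is used infinitely often. To the $r$ refitting times $\tau_l\in[m,2m)$ attach disjoint cubes $Q_l$ of volume $v=\eta/(mr)$. Set

$$f_{l,j}:=H\,A\,\chi_{Q_l}(U),\qquad H:=c\,\eta^{-1/p}\Lambda_m\sqrt m.$$

All other errors are zero. By (5), the $L^2$ norm is at most $H\sqrt v\le c\delta_m$ and the Sobolev norm is at most $CHv^{1/p}\le Cc$. These errors are therefore admissible for small $c$.

Consider the event that exactly one of $U_1,\dots,U_{2m}$ falls in $\bigcup Q_l$, that its index is at most $m$, and that the corresponding $|\chi_{Q_l}|$ equals one there. Its probability is at least

$$m\cdot\frac{\eta}{2m}\Big(1-\frac\eta m\Big)^{2m}\ge\frac\eta4.$$

On this event $|\tau_lR_{\tau_l}|=H$ for some $l$, so $\sqrt m\sup_{n\ge m}|R_n|\ge c'\eta^{-1/p}$. Given a large $y$, consider those $m$ for which $\eta_m$ is the largest allowed value with $c'\eta^{-1/p}>2y$. Since $P(\sigma\sup_{s\le1}|W(s)|\ge y)\le4\psi(y/\sigma)$, we obtain for all large $y$

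$$\limsup_{m\to\infty}P(Z_m>y)\ge cy^{-p}-4\psi(y/\sigma)\ge\tfrac c2\,y^{-p}.\tag{7}$$

Under (2) the left side would be at most $4\psi(y/\sigma)$. Hence (2) fails.

*Necessity of (b).* Suppose that $\delta_m^2\log r\ge c_0>0$ along a subsequence, where $r=r_m$. Then $r\to\infty$ along it. Let $D$ be the largest $k$-th power of an integer not exceeding $\frac12\log_2r$. The refitting times in $[m,2m)$ contain $\lfloor\sqrt r\rfloor$ disjoint runs of $2^D$ consecutive times. One of these runs spans an interval $[n_0,n_1]$ with $n_1-n_0\le m/\lfloor\sqrt r\rfloor=o(m)$.

Cut the unit cube into $D$ equal cubes $Q_s$. At the times of this run use, one after another, the $2^D$ errors

$$cD^{-1/2}A\sum_{s=1}^D\omega_s\chi_{Q_s}(U),\qquad\omega\in\{-1,1\}^D,$$

and use zero at all other times. Their $L^2$ norms are at most $cD^{-1/2}$ and their Sobolev norms at most $CcD^{q/k-1/2}$. They are thus admissible for small $c$.

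Put $V_s(n):=\sum_{i\le n}A_i\chi_{Q_s}(U_i)$. At the time assigned to $\omega$ we have $nR_n=cD^{-1/2}\sum_s\omega_sV_s(n)$. By Doob's inequality,

$$E\,D^{-1/2}\sum_s\max_{n_0\le n\le n_1}|V_s(n)-V_s(n_0)|\le2\sqrt{n_1-n_0}=o(\sqrt m).$$

The oscillation of $nR_n$ on $[n_0,n_1]$ is therefore at least $2c\Sigma-o_P(\sqrt m)$, where $\Sigma:=D^{-1/2}\sum_s|V_s(n_0)|$.

Now $EV_s^2(n_0)\ge n_0/(2D)$ and $EV_s^4(n_0)\le4(n_0/D)^2$. The inequality $E|V|\ge(EV^2)^{3/2}(EV^4)^{-1/2}$ gives $E\Sigma\ge\sqrt{n_0}/6$. Changing one observation changes $\Sigma$ by at most $2D^{-1/2}$, so the Efron–Stein inequality gives $\operatorname{Var}\Sigma\le2n_0/D=o(n_0)$. Lemma 1 (ii) applies. ■

We next measure the loss at and below the threshold $k/4$.

**Proposition 2** *Let $\mathcal F=\mathcal F_q$, $r_m=m$ and $\delta_m=m^{-\beta}$, with $0<\beta<1/2$.*

*(i) Let $0\le q<k/4$ and $\gamma:=\max(\beta,2q/k)<1/2$. For all admissible errors, $N_\varepsilon=O_P(\varepsilon^{-1/\gamma})$. For some deterministic admissible errors, $\varepsilon^{1/\gamma}N_\varepsilon$ converges in law to a strictly positive variable.*

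*(ii) Let $q=k/4$. For all admissible errors and all $\lambda>0$,*

$$\limsup_{\varepsilon\to0}P(\varepsilon^2N_\varepsilon\ge\lambda)\le C\lambda^{-2}.$$

*For some deterministic admissible errors, the left side is at least $c\lambda^{-2}$ for all large $\lambda$.*

**Proof** (i) By (6), $E\rho_m\le Cm^{1/2-\gamma}$. Then (4) gives $\sup_{i\ge n}|T_i-\theta|=O_P(n^{-\gamma})$, which is the upper bound.

For the example take disjoint cubes $Q_n$ of volumes $v_n=2^{-k-1}n^{-2}$, and use at time $n$ the error $cn^{1-\gamma}A\chi_{Q_n}(U)$. By (5) its two norms are at most $cn^{-\gamma}$ and $Ccn^{2q/k-\gamma}$, so these errors are admissible for small $c$.

Since $\sum(nv_n)^2<\infty$, almost surely $Q_n$ contains at most one of $U_1,\dots,U_n$ for all large $n$. Up to an event whose probability vanishes as $n_0\to\infty$, the event $\{n_0^\gamma\sup_{n\ge n_0}|R_n|>y\}$ is therefore the union of the events

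$$E_i:=\{c|\chi_{Q_n}(U_i)|>y(n/n_0)^\gamma\text{ for some }n\ge\max(i,n_0)\}.$$

The $E_i$ are independent and $\sup_iP(E_i)\to0$. As the cubes are disjoint,

$$\sum_iP(E_i)=\sum_{n\ge n_0}nv_nP\big(c|\chi(U)|>y(n/n_0)^\gamma\big)\longrightarrow\mu(y):=\frac{2^{-k-1}}\gamma E\log_+\frac{c|\chi(U)|}y.$$

The term $P_nJ$ is of smaller order, because $\gamma<1/2$. By (3), $P(\varepsilon^{1/\gamma}N_\varepsilon<\lambda)\to e^{-\mu(\lambda^\gamma)}$. This is a continuous distribution function which tends to zero with $\lambda$.

(ii) Lemma 2 with $p=4$ gives $P(\rho_m>y)\le Cy^{-4}+Cm\exp(-cy^2m^{2\beta})$. A union bound in (4), together with the Gaussian tail of the linear term, yields $\limsup_nP(Z_n>y)\le Cy^{-4}$. The reverse bound is (7), since here $p=4$ and $\Lambda_m=1$. Conclude by (3). ■

We now drop the rate and consider general classes. Call the folds *ordered* if each is the intersection of an interval with one of finitely many fixed sets of integers. This covers folds which do not change with $l$, as well as Klaassen's consecutive blocks. Let $G$ be the centered Gaussian process with covariance $Pfg$, and set

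$$w_{\mathcal F}(\delta):=\sup\Big\{E\max_{f\in\mathcal D}|G(f)|:\ \mathcal D\subset\mathcal F\text{ finite},\ \|f\|_2\le\delta\text{ on }\mathcal D\Big\}.$$

**Proposition 3** *Let $\mathcal F$ be a uniformly bounded class of centered functions containing zero. Let $r_m=m$ and let the folds be ordered. Then (2) holds for every sequence $\delta_m\to0$ and all admissible errors if and only if $w_{\mathcal F}(\delta)\to0$ as $\delta\to0$.*

The condition holds for every pregaussian class. Unlike the Donsker property, it depends only on covariances.

**Proof** Assume the condition, and put $\eta_m:=w_{\mathcal F}(\delta_m)+1/m$. For large $m$ choose a maximal $\eta_m/\sqrt{\log m}$-separated subset $\mathcal D_m$ of $\{f\in\mathcal F:\|f\|_2\le\delta_m\}$, containing zero. Sudakov's inequality gives $\log|\mathcal D_m|\le C\log m$.

Write each error as a nearest point of $\mathcal D_m$ plus a residual. The residuals are eventually bounded, with $L^2$ norm at most $\eta_m/\sqrt{\log m}$. By Lemma 2 with $p=6$, they contribute $O(m^{-1/6}+\eta_m)$ to $E\rho_m$.

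For the nearest points, a sum over a fold is a difference of two partial sums along one of the fixed sets. By symmetrization and the inequalities of Lévy and Jensen, their contribution to $E\rho_m$ is at most

$$Cm^{-1/2}E\max_{f\in\mathcal D_m}\Big|\sum_{i\le2m}f(X_i)\Big|.$$

For a finite class $\mathcal D\ni0$ of centered functions bounded by one,

$$E\max_{\mathcal D}\Big|\sum_{i\le n}f(X_i)\Big|\le C\big\{\sqrt n\,\gamma_2(\mathcal D,\|\cdot\|_2)+\gamma_1(\mathcal D,\|\cdot\|_\infty)\big\}\le C\big\{\sqrt n\,E\max_{\mathcal D}|G|+\log|\mathcal D|\big\}.$$

The first inequality is generic chaining with Bernstein's bound. The second is the majorizing measure theorem, together with the cardinality bound for $\gamma_1$; see [Talagrand, 2005], Theorems 1.2.7 and 2.1.1. The nearest points thus contribute $O(\eta_m+m^{-1/2}\log m)$, and the remainder is negligible.

Conversely, suppose that the condition fails. There are $c>0$ and finite sets $\mathcal D_s\subset\mathcal F$, of functions with norm at most $1/s$, such that $E\max_{\mathcal D_s}|G|\ge2c$. This maximum and each single $G(f)$ have variance at most $s^{-2}$. So the oscillation of $G$ over $\mathcal D_s$ exceeds $c$ with probability tending to one.

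Use the elements of $\mathcal D_s$ as errors at consecutive times starting from a power of two $m_s\ge s|\mathcal D_s|$, and use zero elsewhere. If $m_s$ increases fast enough, the finite-dimensional central limit theorem shows that the oscillation of $nR_n$ over these times exceeds $c\sqrt{m_s}$ with probability tending to one. Lemma 1 (ii) applies. ■

For $q>k/2$ the class $\{f-Pf:f\in\mathcal F_q\}$ is uniformly bounded. It is also pregaussian, because the embedding of $W_2^q$ in $L^2$ is Hilbert–Schmidt. Propositions 1 and 3 therefore give:

**Corollary 2** *Let $\mathcal F=\mathcal F_q$ and $r_m=m$, with ordered folds. Then (2) holds for every sequence $\delta_m\to0$ and all admissible errors if and only if $q>k/2$.*

## 3 Last exit times for adaptive estimates of a treatment effect

We observe $X=(U,A,Y)$, where

$$Y=\theta A+g(U)+e.$$

The covariate $U$ is uniform on $[0,1]^k$, the treatment $A$ is a fair sign, $e$ is standard normal, and the three are independent. The score $J=Ae$ is orthogonal to all the nuisance scores $h(U)e$, so the model is adaptive, with $\sigma=1$.

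For any preliminary estimate of $\theta$, the sample splitting estimator is the average of $A_i\{Y_i-\hat g(U_i)\}$, with $\hat g$ fitted outside the fold of $i$. The error in (1) is $A(g-\hat g)(U)$, which is centered. Every fit satisfying (H2) thus gives an efficient estimator.

The examples of Propositions 1 and 2 are realized by estimators in this model. Take fixed folds and any fitting rule with admissible errors, and keep only its fits at powers of two. The resulting remainder is negligible by Lemma 2. Now subtract $h_l$ from the fit at time $\tau_l$, where $Ah_l(U)$ is the deterministic error of the example. The new errors are admissible with $2B$ and $2\delta_m$, and $h_l$ does not depend on $(\theta,g)$. The conclusions of the example then hold at every parameter value where the original rule was admissible.

Those fits were constructed to fail. We now show that the logarithmic obstruction also affects an ordinary fit. Let $k=1$, and let the two folds be the odd and the even integers. For $\alpha>0$ and $n\ge2$, cut $[0,1]$ into $M_n:=\lceil n/(\log n)^\alpha\rceil$ equal bins. Put $L_n(u,u'):=M_n$ if $u$ and $u'$ share a bin, and $L_n(u,u'):=0$ otherwise. The histogram fit gives

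$$T_n:=\frac1n\sum_{i\le n}A_i\Big\{Y_i-\frac2n\sum_{j\le n,\ j-i\text{ odd}}L_n(U_i,U_j)Y_j\Big\}.$$

**Proposition 4** *Let $g$ be Lipschitz, and define $b>0$ by*

$$b^2:=\frac43\Big(1+2\theta^2+\int_0^1g^2\Big).$$

*For every $\alpha>0$, $T_n$ is unbiased and efficient. As $\varepsilon\to0$:*

*(i) if $\alpha>1$, then (2) holds;*

*(ii) if $\alpha=1$, then*

$$\varepsilon^2N_\varepsilon\xrightarrow{d}\sup_{0\le s\le1}\big(|W(s)|+b\sqrt s\big)^2;$$

*(iii) if $\alpha<1$, then $\varepsilon^2N_\varepsilon/(2\log(1/\varepsilon))^{1-\alpha}\to b^2$ in probability.*

The mean squared error of the histogram has order $(\log n)^{-\alpha}$. Although these fits are not confined to a Sobolev ball of positive order, the threshold is the one in Corollary 1 (i). For $\alpha\le1$ the nuisance parameter is absent from the limit law of $T_n$ but present in that of $N_\varepsilon$.

**Proof** Here $m$ is any large integer. Put $M:=M_m$, $a_m:=b\sqrt{M_m\log m}$ and $\mathcal W_m:=\{n:m\le n\le m+m/\log m\}$. On this window $M_n/M\to1$, and all error terms below are uniform over it. We shall prove

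$$\limsup_{n\to\infty}|nR_n|/a_n\le1\quad\text{a.s.},\tag{8}$$

$$\max_{n\in\mathcal W_m}(\pm nR_n)\ge(1-o_P(1))\,a_m\quad\text{for both signs.}\tag{9}$$

*Step 1: a conditionally independent sum.* For a symmetric kernel $L$ write $Lg(u):=\int L(u,u')g(u')\,du'$. For $x=(u,a,y)$ and $x'=(u',a',y')$ define

$$\Phi_L(x,x'):=L(u,u')(ay'+a'y)-a\,Lg(u)-a'Lg(u').$$

This function is centered in each argument. Set

$$\xi_n(x'):=\frac2n\sum_{i\le n,\ i\text{ odd}}\Phi_{L_n}(X_i,x'),\qquad S_n:=\sum_{i\le n,\ i\text{ even}}\xi_n(X_i).$$

Since $|L_ng-g|\le C/M_n$, we have $nR_n=-S_n+O((\log m)^\alpha)$.

Add one index $*$ to the window, defining $\xi_*$ and $S_*$ with sample size $m$ and the triangular kernel $L_*(u,u'):=M(1-M|u-u'|)_+$. Let $\Gamma(n,n')$ be the covariance of $S_n$ and $S_{n'}$ given the odd observations.

*Step 2: the mean covariances.* Put $v(u):=1+2\theta^2+g^2(u)$. For independent $X,X'$ we have $E\{(AY'+A'Y)^2\mid U,U'\}=v(U)+v(U')$. Terms of $S_n$ and $S_{n'}$ with different pairs of indices are orthogonal, so

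$$E\Gamma(n,n')=2\iint L_n(u,u')L_{n'}(u,u')\,v(u)\,du\,du'+o(M).$$

Fix $u$ at distance at least $2/M$ from the endpoints; the other $u$ contribute $O(1)$. Let $s$ and $s'$ be the fractional parts of $M_nu$ and $M_{n'}u$. As a function of $z=M(u'-u)$, the kernel $L_n/M$ equals the indicator of $[-s,1-s)$, up to $o(1)$ in $L^2(dz)$. The average of these indicators over $s\in[0,1]$ is $(1-|z|)_+=L_*/M$, whose square has integral $2/3$.

By Weyl's criterion, $(u,s)$ is asymptotically uniform on the square. If $|M_n-M_{n'}|\ge\log m$, then $(u,s,s')$ is asymptotically uniform on the cube. Indeed, for a fixed nonzero integer vector $(h_0,h_1,h_2)$, the integer $h_0+h_1M_n+h_2M_{n'}$ is then nonzero for all large $m$. Since $b^2=\frac43\int v$, it follows that

$$E\Gamma(n,n)=\big(\tfrac32b^2+o(1)\big)M\quad(n\ne*),\qquad E\Gamma(n,n')=(b^2+o(1))M.\tag{10}$$

The second formula holds when at least one index is $*$, or when $|M_n-M_{n'}|\ge\log m$. In particular $E(nR_n)^2=O(M_n)=o(n)$, which gives efficiency. Unbiasedness holds because the errors are centered.

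*Step 3: concentration of the covariances.* All our kernels satisfy

$$|\Phi_L(x,x')|\le C\big(1+M\mathbf 1_{\{|u-u'|\le2/M\}}\big)(1+|y|)(1+|y'|).$$

Among the odd indices $i\le2m$, let $\nu$ be the largest number of $U_i$ in an interval of length $4/M$, and put $\Theta:=C(1+\nu)\max_i(1+|Y_i|)$. Then $|\xi_n(x')|\le\Theta(1+|y'|)$. By binomial and Gaussian tail bounds, each moment of $\Theta$ is at most a power of $\log m$.

Replace one odd observation $X_i$ by an independent copy $X_i'$. Then $\xi_n$ changes by a function $d$ with

$$P\{|d|(1+|Y|)\}\le C(1+|Y_i|+|Y_i'|)/m.$$

Now $\Gamma(n,n')$ is $P\xi_n\xi_{n'}$ multiplied by an integer at most $m$. It therefore changes by at most $C(\Theta+\Theta')^2$, where $\Theta'$ is the new value of $\Theta$. The inequalities of Burkholder and Minkowski bound each $L^p$ norm of $\Gamma-E\Gamma$ by $\sqrt m$ times a power of $\log m$.

Apply Markov's inequality with a high moment, and a union bound over the $O(m^2)$ pairs. Outside an event of probability $O(m^{-2})$, determined by the odd observations, we have $\Theta\le m^{1/20}$ and $|\Gamma-E\Gamma|\le m^{3/4}$ for all pairs. Then (10) holds for $\Gamma$ itself.

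*Step 4: Gaussian approximation.* We use Proposition 2.1 of [Chernozhukov *et al.*, 2017]. Let $\eta_1,\dots,\eta_m$ be independent centered vectors in $\mathbb R^d$, $d\ge3$, and let $B_0\ge1$. Suppose that in each coordinate the average variance is at least one, the average third and fourth absolute moments are at most $B_0$ and $B_0^2$, and $E\exp(|\eta_{ij}|/B_0)\le2$ for all $i$. Then, on rectangles, the law of $m^{-1/2}\sum\eta_i$ is within

$$C\{B_0^2\log^7(dm)/m\}^{1/6}$$

of the centered Gaussian law with the same covariance.

Condition on odd observations outside the exceptional event of Step 3. The vectors

$$\big(\sqrt{m/M}\,\xi_n(X_i)\mathbf 1_{\{i\le n\}}\big)_{n\in\mathcal W_m},\qquad i\le2m\text{ even},$$

satisfy these conditions with $B_0=m^{1/5}$. On rectangles, and with an error $O(m^{-1/11})$, we may thus replace $(S_n)$ by a centered Gaussian family $(\zeta_n)$ with covariance $\Gamma$. Extend this family by the coordinate $\zeta_*$.

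By (10), $\operatorname{Var}(\zeta_n-\zeta_*)=(b^2/2+o(1))M$ and $\operatorname{Var}\zeta_*=O(M)$. For fixed $t>0$, a union bound gives some $c>0$ such that

$$P\Big(\max_{\mathcal W_m}|\zeta_n-\zeta_*|>(1+t)a_m\Big)+P(|\zeta_*|>ta_m)=O(m^{-c}).$$

Each interval $[m,2m)$ is covered by $O(\log m)$ windows. Summing over powers of two and using the Borel–Cantelli lemma proves (8).

Next select points of $\mathcal W_m$ with spacing $\lceil(\log m)^{\alpha+2}\rceil$. There are $m^{1-o(1)}$ of them. Any two satisfy $|M_n-M_{n'}|\ge\log m$, hence $E(\zeta_n-\zeta_{n'})^2=(b^2+o(1))M$. The Sudakov–Fernique comparison with independent variables gives $E\max\zeta_n\ge(1-o(1))a_m$. The variance of this maximum is $O(M)=o(a_m^2)$. The same holds for $-\zeta$, which proves (9).

*Step 5: conclusion.* We have $a_n\sim b\sqrt n(\log n)^{(1-\alpha)/2}$. If $\alpha>1$, the remainder is negligible by (8), and (i) follows.

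If $\alpha<1$, then (8) and (9) give $Z_n/(\log n)^{(1-\alpha)/2}\to b$ in probability. Using (3) with $n=\lceil\lambda\varepsilon^{-2}(2\log(1/\varepsilon))^{1-\alpha}\rceil$ gives (iii).

If $\alpha=1$, then (8) yields

$$Z_n\le\sup_{t\ge1}\big\{\sqrt n|P_{\lceil nt\rceil}J|+b/\sqrt t\big\}+o_P(1).$$

For fixed $t$ and $i\in\mathcal W_{\lceil nt\rceil}$, the term $\sqrt nP_iJ$ varies by $o_P(1)$. By (8) and (9), $\sqrt nR_i$ comes within $o_P(1)$ of both $b/\sqrt t$ and $-b/\sqrt t$ on this window. So the reverse inequality holds with the supremum restricted to any finite set of $t$.

Apply the invariance principle, and let the finite sets increase to a dense subset of $[1,\infty)$. Then $Z_n$ converges in law to $\sup_{t\ge1}\{|W(t)|/t+b/\sqrt t\}$. Time inversion and (3) give (ii). ■
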